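# Stalemate or Landslide: A Critical Budget Ratio for Competitive Influence under Weak Group Consensus on High-Degree Expanders

Claude

*Autonomous unpublished manuscript*

In the Group consensus-based Competitive Linear Threshold (GCLT) model of Chen et al., two campaigns spread between individuals, and groups reach decisions that their members may accept. Existing work asks how to spend a given budget. We ask by how much one must outspend the competitor to win a constant fraction of the network. We answer this for degree-based weights and costs on undirected networks with a spectral gap, large degrees, many large groups without dominant members, and average degree comparable to the minimum degree. The competitor's seeds are scattered and hold a share $\varepsilon\to0$ of the total degree. The acceptance probabilities are at most a constant times their mean $\lambda=o(1/\ln^2(1/\varepsilon))$.

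Under these assumptions the answer does not depend on the network or the groups. Without consensus, no constant budget ratio wins more than $O(\sqrt\varepsilon\,n)$ of the $n$ nodes. Once $\lambda$ is at least of order $\sqrt\varepsilon$, there is a finite critical ratio. Below it every seed set wins a vanishing fraction, and above it random seeds win a constant fraction. For $\lambda\gg\sqrt\varepsilon$, the critical ratio is a universal constant between $4/3$ and $3/2$. We determine the optimal spread up to a factor $1+o(1)$ at every noncritical ratio. At the critical ratio, the Sandwich Approximation guarantee tends to zero for every choice of nonnegative submodular bounds.

CCS Concepts: • **Information systems** → **Social networks**; • **Mathematics of computing** → **Stochastic processes**

Additional Key Words and Phrases: Group Consensus, Competitive Influence Maximization, Linear Threshold, Phase Transition

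## 1 Introduction

Users of online social networks are influenced by their contacts and by the groups they belong to. Chen et al. [1] combined both effects in the **group consensus-based competitive linear threshold (GCLT)** model and studied **budgeted competitive influence maximization (BCIM)** under it. They showed that the problem is NP-hard and that its objective is neither submodular nor supermodular. In their experiments, consensus enlarges the spread and makes it more sensitive to the number of competing seeds.

**Our Motivation.** These observations raise a basic question: *how much larger than the competitor's must a budget be before the campaign takes off?* When the incoming weights sum to one, a linear threshold cascade is critical: each adopter brings in about one more. A competitor removes potential adopters and pushes the cascade below criticality. Consensus adds adopters and pushes it above. The outcome therefore turns on two small effects, each of which changes as the campaigns grow.

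**Our Contributions.** We resolve this balance for weak consensus, against a small and scattered competitor, on high-degree networks with a spectral gap and many large groups. All the results below hold under assumptions (A1)–(A4) of Section 3.

- We identify a critical budget ratio $r_c$ that depends only on $\mu=\lim\lambda/\sqrt\varepsilon$. It is infinite at $\mu=0$, is asymptotic to $\pi/(2\mu^2)$ as $\mu\to0$, and decreases to a constant in $[4/3,3/2]$ (Section 4).
- We determine the optimum of BCIM up to a factor $1+o(1)$ on both sides of $r_c$, and show that random seeding attains it. The optimum is a vanishing fraction of the network below $r_c$ (*stalemate*) and a constant fraction above it (*landslide*) (Section 5).
- Chen et al. propose the search for optimal upper and lower bounds as future work. We show that at $r_c$ no pair of nonnegative submodular bounds gives a constant Sandwich guarantee (Section 6).

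## 2 Related Work

### 2.1 Influence Maximization

Kempe et al. [2] proved that the spread in the linear threshold model is submodular. Venkatramanan and Kumar [3] derived a fluid limit for a single campaign on complete graphs and their multiclass versions. In that limit, with uniform thresholds and weights summing to one, any positive seed fraction reaches the whole complete graph.

### 2.2 Competitive Influence

Competitive threshold models were studied by Borodin et al. [4] and He et al. [5]. The independent thresholds of GCLT come from the latter. Pham et al. [6] treated the budgeted problem with the Sandwich framework of Lu et al. [7]. Goyal et al. [8] introduced the budget multiplier, which measures how a budget imbalance is amplified at equilibrium.

The closest limit theorems concern other dynamics on random graphs. Garetto et al. [9] studied competing bootstrap percolation on $G(n,p)$ with random seeds. In their supercritical regime, any seed ratio above one wins almost all nodes. Karmakar [10] studied supercritical competing independent cascades on block models, where the giant component is shared, to first order, in proportion to weighted seed counts. Our plan of following a fluid limit and then showing that the weaker campaign stops also appears in [9].

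### 2.3 Group-Based Influence Maximization

Dai et al. [11] gave a heuristic for competition with group effects, and Zhu et al. [12] maximized the number of activated groups. Chen et al. [1] introduced the consensus step, which can reverse an opinion. We know of no limit theorem for their model.

### 2.4 Our Differences

The behavior found here is neither winner-takes-all nor proportional: there is an interval of budget ratios on which both campaigns stall. Unlike the limits in [3, 9, 10], ours holds on arbitrary networks satisfying spectral and size conditions, and it gives the optimum over all seed sets. We work with the thresholds directly and do not use the live-edge model of [1].

## 3 Propagation Model and Problem Definition

Table 1 lists the main notation.

**Table 1. Notations**

| Notation | Description |
|---|---|
| $d(v)$, $c(v)$ | Degree and cost of node $v$ |
| $\nu$ | Volume measure, $\nu(v)=d(v)/\sum_u d(u)$ |
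| $\langle f\rangle$, $\langle f,g\rangle$ | Means of $f$ and $fg$ under $\nu$ |
| $Wf(v)$ | Average of $f$ over the neighbors of $v$ |
| $\Pi f(v)$ | $\nu$-weighted average of $f$ over the group of $v$ |
| $S_P$, $S_N$, $S$ | Positive seeds, negative seeds, and their union |
| $\lambda(v)$, $\lambda$ | Acceptance probability of $v$, and its mean under $\nu$ |
| $\varepsilon$, $\delta$ | $\varepsilon=\nu(S_N)$ and $\delta=\max\{\lambda,\sqrt\varepsilon\}$ |

Norms, variances, covariances and standard deviations (sd) of functions on nodes are taken under $\nu$. Both $W$ and $\Pi$ are self-adjoint.

### 3.1 GCLT Model and Problem Formulation

Let $G$ be a simple undirected graph whose node set $V$, of size $n$, is partitioned into groups. We use the weights and costs of the experiments in [1]. For both campaigns,
$$w(u,v)=1/d(v),\qquad c(v)=d(v)+1,\qquad w(v,C)=c(v)/c(C).$$

**Definition 1 (GCLT Model [1]).** Each node has thresholds $\theta^\pm(v)$ and each group has thresholds $\rho^\pm(C)$, all uniform on $(0,1]$. Each node has an acceptance indicator $A(v)$ with mean $\lambda(v)$. All these variables are independent. At step 0 only the seeds are active. Step $t\ge1$ has two stages, both based on the opinions at step $t-1$.

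1. An undecided group decides for a sign if the weight of its members of that sign reaches its threshold for that sign. Its members with $A(v)=1$ take that sign permanently, whatever they held before. A group decides only once.
2. A node that is still inactive takes a sign if the weight of its neighbors of that sign reaches its threshold for that sign.

Ties are broken by independent fair coins.

**Definition 2 (BCIM Problem).** Let $N^\pm$ be the final numbers of positive and negative nodes, and let $I(S_P)=\mathbb E N^+$. Given $S_N$ and a budget $B$, a set $S_P\subseteq V\setminus S_N$ is *feasible* if $c(S_P)\le B$. The maximum of $I$ over feasible sets is $\mathrm{OPT}$.

### 3.2 System Settings

We consider a sequence of instances with $\varepsilon\to0$. A set $S'$ of volume $O(\varepsilon)$ is *scattered* if $\|W\mathbf 1_{S'}\|_2^2=o(\varepsilon)$. For a set of volume of order $\varepsilon$, this says that a two-step random walk started in the set is unlikely to end in it. We assume the following.

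- **(A1)** The second largest eigenvalue of $W$ is at most $1-\gamma$, for a fixed $\gamma>0$. The average degree is $O(d_{\min})$.
- **(A2)** With $D=\varepsilon^{-8}$, every group $C$ and member $v$ satisfy $d(v)\ge D$, $\nu(v)\le\nu(C)/D$ and $\nu(C)\le1/D$.
- **(A3)** $S_N$ is scattered, and $B/c(S_N)\to r\in(0,\infty)$.
- **(A4)** $\max_v\lambda(v)=O(\lambda)$, $\lambda=o(1/\ln^2(1/\varepsilon))$, and $\lambda/\sqrt\varepsilon\to\mu\in[0,\infty]$.

The degrees need only be large in terms of $\varepsilon$, so $G$ may be very sparse relative to $n$. The groups may also be real communities. For example, (A1) holds in a regular graph where 1% of each node's edges form an expander and the other 99% stay inside its group.

### 3.3 Main Results

Put $\alpha=\lim\varepsilon/\delta^2=\min\{1,\mu^{-2}\}$, $\beta=\lim\lambda/\delta=\min\{1,\mu\}$, and $\tau_0=\ln\alpha\in[-\infty,0]$. The *limit model* is the pair of nonnegative functions on $(\tau_0,\infty)$ that tend to zero at $\tau_0$ and satisfy
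$$P'(\tau)=r\exp\Big(\beta\tau-\int_{\tau_0}^{\tau}Q\Big),\qquad Q'(\tau)=\exp\Big(\beta\tau-\int_{\tau_0}^{\tau}P\Big).\tag{1}$$
Their limits at infinity, $P_\infty$ and $Q_\infty$, depend only on $(r,\mu)$.

**Theorem 3.1.** *For each $\mu\in(0,\infty]$ there is a unique ratio $r=r_c(\mu)$ at which $Q_\infty=\beta$. As $r$ grows from $r_c(\mu)$ to infinity, $1-Q_\infty/\beta$ increases strictly and continuously from $0$ to $1$. The function $r_c$ is continuous and nonincreasing, and*
$$\lim_{\mu\to0}\mu^2r_c(\mu)=\frac{\pi}{2},\qquad \frac43\le r_c(\infty)\le\frac32 .$$

We set $r_c(0)=\infty$. A rough numerical integration suggests $r_c(\infty)\approx1.44$. We neither prove nor use this value.

**Theorem 3.2.** *Assume (A1)–(A4).*

1. *If $r<r_c(\mu)$, then $\mathrm{OPT}/(\delta n)\to P_\infty\in(0,\infty)$.*
2. *If $r=r_c(\mu)$, then $\mathrm{OPT}/(\delta n)\to\infty$ and $\mathrm{OPT}/n\to0$.*
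3. *If $r>r_c(\mu)$, then $\mathrm{OPT}/n\to1-Q_\infty/\beta>0$.*

*For any feasible scattered $S_P$ of cost $(1-o(1))B$, the same limits hold for $I(S_P)$, and for $N^+$ in probability. For such $S_P$ and $r\ge1$, also $N^-/(\delta n)\to Q_\infty<\infty$ in probability.*

For example, let $\lambda\gg\sqrt\varepsilon$. With 30% more money than the competitor, every choice of seeds wins only $O(\lambda n)$ nodes. With 51% more, random seeds win a fraction of the network that stays bounded away from zero as $\lambda\to0$.

## 4 The Limit Model

This section proves Theorem 3.1. Differentiating (1) gives
$$P''=(\beta-Q)P',\qquad Q''=(\beta-P)Q'.\tag{2}$$
Thus a campaign accelerates exactly while its rival's size is below the strength of consensus.

### 4.1 Basic Properties

**Lemma 4.1.** *Let $r\ge0$ and $\mu\in[0,\infty]$.*

*(a) System (1) has a unique solution. The values of $P,Q,P',Q'$ at any $\tau>\tau_0$ are continuous in $(r,\mu)$.*

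*(b) $P'(\tau)$ is strictly increasing in $r$, and $Q'(\tau)$ is strictly decreasing in $r$.*

*(c) If $P(\tau)>\beta$, then $0\le Q_\infty-Q(\tau)\le Q'(\tau)/(P(\tau)-\beta)$, and this bound tends to zero as $\tau\to\infty$. The same holds with $P$ and $Q$ exchanged.*

*(d) $P_\infty>\beta$ for $r\ge1$, and $Q_\infty>\beta$ for $r\le1$. If $Q_\infty\le\beta$, then $\beta>0$, $P'>0$ and $P_\infty=\infty$.*

*Proof.* Iterate (1) starting from $P=Q=0$. Since $\beta\tau\le\tau$ for $\tau>\tau_0$, all iterates and all solutions satisfy $P\le re^\tau$ and $Q\le e^\tau$. If two input pairs differ by $\Delta(\cdot)$ in total, the outputs differ by at most $(1+r)e^\tau\int_{\tau_0}^\tau\Delta$. As $e^\tau$ is integrable at $-\infty$, Picard's argument and Gronwall's inequality give (a), including at $\tau_0=-\infty$.

By induction, each iterate of $P$ is nondecreasing in $r$ and each iterate of $Q$ is nonincreasing. Substituting the limits into the first equation of (1), and then into the second, gives (b). For (c), by (2) the function $Q'$ decays after time $\tau$ at exponential rate at least $P(\tau)-\beta$.

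If $r>0$ and $Q_\infty\le\beta$, then $P'$ is positive and nondecreasing, so $P_\infty=\infty$. For $r=1$ this is impossible, since $P=Q$. Together with (b) and $Q_\infty>0$, this proves (d). □

Let $\mu>0$. By the lemma, for $r\ge1$ the value $Q_\infty$ is finite, jointly continuous in $(r,\mu)$, and strictly decreasing in $r$. It exceeds $\beta$ for $r\le1$.

For $r\ge1$, (1) and (b) give $P(\tau;r)\ge rP(\tau;1)$. Hence $Q_\infty\to0$ as $r\to\infty$, by dominated convergence. So $r_c(\mu)>1$ exists, is unique, and is continuous in $\mu$, and $1-Q_\infty/\beta$ behaves as stated.

For $\mu\le1$ we have $\beta=\mu$ and $\tau_0=0$. At $r=r_c$ we have $Q\le\mu$, so $r\le P'\le re^{\mu\tau}$. Insert this in $\mu=\int_0^\infty Q'$, substitute $\tau=x/\sqrt r$, and use $r\ge1$:
$$\int_0^\infty \exp\big(-e^{\mu x}x^2/2\big)\,dx\le\mu\sqrt{r_c}\le\int_0^\infty \exp\big(\mu x-x^2/2\big)\,dx .$$
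Both sides tend to $\sqrt{\pi/2}$ as $\mu\to0$.

### 4.2 A Comparison Principle

Let $0<\mu<\infty$ and $r\ge1$, so that $P\ge Q$. Replace $(P,Q,\tau)$ by $(P/\beta,Q/\beta,\beta\tau)$. Then (2) holds with $\beta=1$, and the initial derivatives are $r/\mu^2$ and $1/\mu^2$. Adding the two equations and integrating gives
$$P'+Q'=\kappa+P+Q-PQ,\qquad \kappa=(1+r)/\mu^2 .$$

Regard $P$ as a function of $Q\in[0,Q_\infty)$, and let $z=dP/dQ=P'/Q'$. Since $d(\ln z)/d\tau=P-Q$,
$$\frac{dz}{dQ}=z(1+z)\,\frac{P-Q}{\kappa+Q+P(1-Q)},\qquad P(0)=0,\quad z(0)=r.\tag{3}$$
By Lemma 4.1(d), $r<r_c$ if and only if $P$ is bounded on $[0,\min\{1,Q_\infty\})$.

For $0\le Q\le1$ and $P\ge Q$, the fraction in (3) increases with $P$ and does not increase with $\kappa$. The first-order system for $(P,z)$ is therefore cooperative: each derivative is nondecreasing in the other variable. For locally Lipschitz cooperative systems, a subsolution that starts below a solution stays below it, and a supersolution that starts above stays above [13]. A solution for a smaller $\kappa$ is a supersolution for a larger one, so $r_c$ is nonincreasing in $\mu$.

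For a trial function $P$ with derivative $z$ and $dz/dQ>0$, set
$$m=\frac PQ,\qquad \Phi=\frac{z(1+z)}{dz/dQ},\qquad \Gamma=m(\Phi-1+Q)-(\Phi+1).$$
Clearing denominators in (3) shows that it is a subsolution where $Q\Gamma\ge\kappa$, and a supersolution where $\Gamma\le0$.

### 4.3 The Upper Bound

Take $\underline P=\frac34(Q-\ln(1-Q))$. Its derivative $\underline z$ increases from $3/2$ to infinity on $[0,1)$, and $4\Phi=(2-Q)(10-7Q)$. The factor $4(\Phi-1+Q)=16-20Q+7Q^2$ is positive, so truncating the power series of $m$ gives
$$\begin{aligned}4\Gamma&\ge(16-20Q+7Q^2)\Big(\tfrac32+\tfrac38Q+\tfrac14Q^2+\tfrac3{16}Q^3+\tfrac3{20}Q^4\Big)-(24-24Q+7Q^2)\\&=\tfrac1{80}Q^3(50+32Q-135Q^2+84Q^3)\ \ge\ \tfrac1{80}Q^4(82-135Q+84Q^2)\ \ge\ \tfrac13Q^4 .\end{aligned}$$

Let $r>3/2$, and define $Q_0$ by $\underline z(Q_0)=r$. Take $\mu$ so large that $\kappa\le Q_0^5/12$. Then $\underline P$ is a subsolution on $[Q_0,1)$.

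Suppose that $Q_\infty>1$. The true solution has $z\ge r$, so $(P,z)$ dominates $(\underline P,\underline z)$ at $Q_0$, and hence on $[Q_0,1)$. This is impossible because $\underline P$ is unbounded. Thus $r_c(\mu)\le r$ for large $\mu$, and $r_c(\infty)\le3/2$.

### 4.4 The Lower Bound

Take $\overline P(0)=0$ and $\overline z=\frac43+\frac49Q/(1-\frac{14}{15}Q)$. Then $\Phi=7-9.4Q+3.12Q^2$. The series $m=\frac43+\frac29Q+\frac{56}{405}Q^2+\cdots$ has positive coefficients, with sum $\frac67+\frac{25}{49}\ln15<2.24$. Using $Q^2\le(Q+Q^3)/2$ and $Q^j\le Q^3$ for $j\ge3$, we get $m\le\frac43+0.3Q+0.625Q^3$ on $[0,1]$.

Since $\Phi-1+Q=6-8.4Q+3.12Q^2>0$, it follows that
$$\begin{aligned}-\Gamma&\ge Q^2(1.48-4.686Q+5.25Q^2-1.95Q^3)\\&=Q^2\big[0.094+(1-Q)(1.386-3.3Q+1.95Q^2)\big]\ge0 .\end{aligned}$$
The decimal coefficients are exact, and the last quadratic is always greater than $-0.011$. So $\overline P$ is a bounded supersolution for $r=4/3$ and every $\kappa$. Hence $r_c(\mu)>4/3$ for finite $\mu$, and $r_c(\infty)\ge4/3$ by continuity. This completes the proof of Theorem 3.1. □

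## 5 Influence Spread under the GCLT Model

This section proves Theorem 3.2. Fix any sequence of feasible sets $S_P$, not necessarily scattered. By (A2), cost and volume are proportional up to a factor $1+O(1/D)$, so $\nu(S_P)\le(r+o(1))\varepsilon$.

### 5.1 Preliminaries

Consensus can reverse opinions, so we first enclose the process in a monotone one. Define the following functions on $V$ at step $t\ge0$. A quantity attached to a group is viewed as a function that is constant on that group.

- $X_t^\pm$ indicates the actual opinion.
- $Y_t^\pm$ indicates the *private opinion*. For a seed this is its initial sign. For another node it is the sign whose individual threshold was reached first, if any, with the same tie coin. It ignores the node's own acceptance of a group decision.
- $x_t^\pm(C)=\sum_{u\in C}w(u,C)Y_t^\pm(u)$. By (A2), $|x_t^\pm-\Pi Y_t^\pm|\le1/D$.
- $R_{t+1}^\pm=\mathbf 1\{\rho^\pm\le x_t^\pm\}$, with $R_0^\pm=0$.
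- $H_t^\pm=\max\{Y_t^\pm,AR_t^\pm\}$.

Put
$$a_t=WH_t^+,\quad b_t=WH_t^-,\quad p_t=\langle H_t^+\rangle=\langle a_t\rangle,\quad q_t=\langle H_t^-\rangle=\langle b_t\rangle .$$
All these quantities are zero at $t=-1$, and all except $X^\pm$ are nondecreasing in $t$. Write $\Delta p_t=p_{t+1}-p_t$ and $\Delta q_t=q_{t+1}-q_t$. The process is eventually constant, and the index $\infty$ denotes its final value.

Actual and private opinions agree inside an undecided group. So a group decides as soon as $R^+$ or $R^-$ equals one, and
$$0\le H_t^+-X_t^+\le AR_t^-(Y_t^++R_t^+).\tag{4}$$
Let $F_t^\pm=\langle H_t^\pm-X_t^\pm\rangle$.

For $f:V\to[0,1]$, let $Z^\pm(f)=\mathbf 1\{\theta^\pm\le f\}$. On $V\setminus S$, for $-1\le s\le t$,
$$\begin{aligned}Y_{t+1}^+-Y_{s+1}^+&\ge\big[Z^+(WX_t^+)-Z^+(a_s)\big]\big[1-Z^-(b_t)\big],\\ Y_{t+1}^+-Y_{s+1}^+&\le\big[Z^+(a_t)-Z^+(WX_s^+)\big]\big[1-Z^-(WX_s^-)\big].\end{aligned}\tag{5}$$
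Indeed, $a_t$ and $b_t$ dominate all neighbor weights up to step $t$. If the first product equals one, the positive threshold is first reached during steps $s+2,\dots,t+1$, and the negative one is not reached by step $t+1$. Conversely, a node that turns privately positive during these steps had reached neither threshold at step $s+1$.

Let $h=\lambda(\cdot)/\lambda$, with $h=1$ if $\lambda=0$. Then $\langle h\rangle=1$ and $h=O(1)$. For an integer $J\ge2$, define
$$\hat x_t^\pm=\min\{x_t^\pm,1-1/J\},\qquad M_t^\pm=1-\frac{\mathbf 1\{\rho^\pm>\hat x_t^\pm\}}{1-\hat x_t^\pm}.$$

**Lemma 5.1.** *Let $\eta=\varepsilon^{5/4}$. With probability $1-O(\varepsilon^{3/4})$, both of the following hold.*

*(a) For $T\in\{W,\Pi\}$, for $\xi\in\{1,\mathbf 1_{V\setminus S},d_{\min}/d(\cdot),A,A\mathbf 1_S\}$, and for all $f,g:V\to[0,1]$,*
$$\big\|T\big(\xi\,Z^+(Wf)\,Z^-(Wg)-(\mathbb E\xi)\,(Wf)\,(Wg)\big)\big\|_1\le\eta .$$

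*(b) For all $t$ and all $2\le J\le\varepsilon^{-1/2}$, the numbers $\langle M_t^\pm\rangle$, $\langle hM_t^\pm\rangle$ and $\langle M_t^+M_t^-\rangle$ have absolute value at most $\eta$.*

The proof is in Appendix A. Part (a) lets us replace threshold indicators by their arguments after averaging, even when $f$ and $g$ depend on the thresholds. Taking $f=1$ or $g=1$ removes a factor. Since $T$ preserves means, the same replacement is valid under $\langle\cdot\rangle$.

From now on we fix outcomes in this *good event*, and the argument is deterministic. Estimates are uniform in time, but may depend on a fixed integer $K\ge2$. We use the error terms
$$\ell_t^+=\frac{\varepsilon}{\sqrt\delta}+\sqrt\delta\,p_t,\qquad \ell_t^-=\frac{\varepsilon}{\sqrt\delta}+\sqrt\delta\,q_t,\qquad \ell_t=\ell_t^++\ell_t^-,\qquad \psi(y)=\delta\sqrt y+\sqrt\delta\,y .$$
The symbol $\mathcal E_t$ stands for any quantity of size $o(\varepsilon)+O(\delta^{3/2}(p_t+q_t))$. In particular $\eta$ and $\lambda\ell_t$ are of this size. Lemmas 5.2–5.4 also hold with the campaigns exchanged.

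### 5.2 Nodes and Groups See Nearly the Same Shares

**Lemma 5.2.** *For all $t\ge0$:*

*(a) $\langle R_{t+1}^+\rangle=O(\varepsilon+p_t)$ and $\Delta p_t+\|H_t^+-Z^+(a_t)\|_1=O(\varepsilon+\lambda p_t)$.*

*(b) $\|a_t-p_t\|_1+\|x_t^+-p_t\|_1=O(\ell_t^+)$.*

*(c) $\operatorname{sd}(a_t)=O\big(\|W\mathbf 1_{S_P}\|_2+\psi(p_t)\big)+o(\sqrt\varepsilon)$.*

*Proof.* (a) With $J=2$ we have $R_{t+1}^+\le M_t^++4x_t^+$ pointwise. Since $\langle x_t^+\rangle\le p_t+1/D$, Lemma 5.1(b) gives the first claim. As $R_{t+1}^+$ is constant on groups, Lemma 5.1(a) gives
$$\langle AR_{t+1}^+\rangle=\lambda\langle hR_{t+1}^+\rangle+O(\eta)=O(\lambda\varepsilon+\lambda p_t+\eta).\tag{6}$$
By (5) with $s=-1$,
$$H_t^+\le H_{t+1}^+\le\mathbf 1_{S_P}+Z^+(a_t)+AR_{t+1}^+.\tag{7}$$
The left side has mean $p_t$. On the right, $Z^+(a_t)$ has mean $p_t+O(\eta)$, and the other terms have mean $O(\varepsilon+\lambda p_t)$. This proves (a).

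(b) Apply $W$ and $\Pi$ to $H_t^+-Z^+(a_t)$, and use $0\le H_t^+-Y_t^+\le AR_t^+$. This gives
$$\|a_t-Wa_t\|_1+\|x_t^+-\Pi a_t\|_1=O(\varepsilon+\lambda p_t).$$
Let $\widetilde W=(\mathrm{Id}+W)/2$ and $k=\lfloor\delta^{-1/2}\rfloor$. Telescoping gives $\|a_t-\widetilde W^ka_t\|_1=O(\ell_t^+)$. By (A4), $k/\ln(1/\varepsilon)\to\infty$, so (A1) gives $\|\widetilde W^ka_t-p_t\|_2\le(1-\gamma/2)^k\le\varepsilon$. Part (b) follows.

(c) Suppose that $0\le f\le1$ and $f\le Wf+e+e'$, with $e\ge0$. By (A1),
$$\gamma\operatorname{Var}f\le\langle f,f-Wf\rangle\le\langle f\rangle\langle e\rangle+\operatorname{sd}(f)\|e\|_2+\|e'\|_1 .$$
Therefore
$$\operatorname{Var}f=O\big(\langle f\rangle\langle e\rangle+\|e\|_2^2+\|e'\|_1\big).\tag{8}$$
By (7), this applies to $f=a_t$ with $e=W\mathbf 1_{S_P}+W(AR_{t+1}^+)$ and $\|e'\|_1\le\eta$. Here $\langle e\rangle=O(\varepsilon+\lambda p_t)$. By Lemma 5.1(a) and (6),
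$$\|W(AR_{t+1}^+)\|_2^2\le\langle WA,W(AR_{t+1}^+)\rangle=O(\lambda^2p_t)+o(\varepsilon).\tag{9}$$
Since $\varepsilon\le\delta^2$ and $\lambda\le\delta$, (c) follows. □

Because $S_N$ is scattered, part (c) gives
$$\operatorname{sd}(a_t)=O(\sqrt\varepsilon+\psi(p_t)),\qquad\operatorname{sd}(b_s)=o(\sqrt\varepsilon)+O(\psi(q_s)).$$
By the AM–GM inequality, $\sqrt\varepsilon\,\psi(y)=O(\sqrt\delta\,\varepsilon+\delta^{3/2}y)$. Also $\psi(p)\psi(q)=O(\delta^{3/2}(p+q))$ when $p,q\le1$ and $\min\{p,q\}\le K\delta$. Finally, $\langle\mathbf 1_S,f\rangle\le\nu(S)\langle f\rangle+\sqrt{\nu(S)}\operatorname{sd}(f)$. Hence, for any two times $s,t$ with $\min\{p_t,q_s\}\le K\delta$,
$$\operatorname{sd}(a_t)\operatorname{sd}(b_s)+\langle\mathbf 1_S,b_s\rangle=o(\varepsilon)+O\big(\delta^{3/2}(p_t+q_s)\big).\tag{10}$$

### 5.3 The Contribution of Group Consensus

Write $p_t=\langle Y_t^+\rangle+g_t$, where $g_t=\langle AR_t^+(1-Y_t^+)\rangle$.

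**Lemma 5.3.**

*(a) If $p_t\le1-1/K$, then $\langle hR_{t+1}^+\rangle=p_t+O(\ell_t^+)$.*

*(b) If $\min\{p_t,q_t\}\le K\delta$, then $F_t^\pm=\mathcal E_t$.*

*(c) If both conditions hold, then $g_{t+1}=\lambda p_t(1-p_t)+\mathcal E_t$.*

*Proof.* We omit the index $t$, and write $R^\pm=R_{t+1}^\pm$ and $\hat R^\pm=\mathbf 1\{\rho^\pm\le\hat x^\pm\}$.

(a) Take $J=2K$. By the definition of $M^+$,
$$\hat R^+=p+(1-p)M^++(\hat x^+-p)(1-M^+).$$
The last term is at most $J|x^+-p|$ in absolute value. So is $R^+-\hat R^+$, which vanishes unless $x^+>1-1/J\ge p+1/J$. Multiply by $h$, average, and apply Lemmas 5.1(b) and 5.2(b).

(b) The hypothesis gives $pq=O(\ell)$. By Lemma 5.2(a) and (b), each of $\langle R^-,a\rangle$, $\langle R^-,x^+\rangle$, $\langle R^+,x^-\rangle$ and $\langle a,b\rangle$ is $O(pq+\ell)=O(\ell)$.

With $J=2$ we have, pointwise,
$$R^\pm-\hat R^\pm\le2x^\pm,\qquad M^+M^-\ge\hat R^+\hat R^--2(R^+x^-+R^-x^+).$$
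Hence $R^+R^-\le M^+M^-+4(R^+x^-+R^-x^+)$, and $\langle R^+R^-\rangle=O(\ell)$.

Now use (4), the bound $Y^+\le\mathbf 1_S+Z^+(a)$, and Lemma 5.1(a) with $T=\Pi$:
$$F^+\le O(\lambda)\big(\varepsilon+\langle R^-,a\rangle+\langle R^+R^-\rangle\big)+O(\eta)=\mathcal E_t .$$
The bound on $F^-$ is symmetric.

(c) By (5) with $s=-1$,
$$Z^+(WX^+)\big(1-Z^-(b)\big)-\mathbf 1_S\le Y_{t+1}^+\le Z^+(a)+\mathbf 1_S .$$
Multiply by $AR^+$ and apply Lemma 5.1(a) with $T=\Pi$. Since $\|a-WX^+\|_1=F^+$,
$$g_{t+1}=\lambda\langle hR^+,1-a\rangle+O\big(\lambda(\varepsilon+F^++\langle a,b\rangle)+\eta\big).$$
The error is $\mathcal E_t$. Replacing $a$ by $p$ and then using (a) costs $O(\lambda\ell)$. □

### 5.4 The Speed of a Campaign

**Lemma 5.4.** *Let $-1\le s\le t$.*

*(a) If $\min\{p_t,q_t\}\le K\delta$ and $p_t\le1-1/K$, then for some $\tilde q\in[q_s,q_t]$,*
$$\Delta p_t-\Delta p_s=(p_t-p_s)\big(\lambda(1-p_s-p_t)-\tilde q\big)-\langle\mathbf 1_S,a_t-a_s\rangle+\mathcal E_t .$$

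*(b) If $p_t\le K\delta$ and $q_s\le K\delta$, then, however large $q_t$ is,*
$$\Delta p_t-\Delta p_s\le(p_t-p_s)(\lambda-q_s)+o(\delta^2).$$

*Proof.* For $j\in\{s,t\}$, let $\Lambda_j=\langle\mathbf 1_{V\setminus S}(a_t-a_s)(1-b_j)\rangle$. Averaging (5) with Lemma 5.1(a) gives
$$\Lambda_t-F_t^+-4\eta\le\langle Y_{t+1}^+-Y_{s+1}^+\rangle\le\Lambda_s+F_s^++F_s^-+4\eta.\tag{11}$$
Expanding the product,
$$\Lambda_j=(p_t-p_s)(1-q_j)-\langle\mathbf 1_S,a_t-a_s\rangle-\operatorname{Cov}(a_t-a_s,b_j)+\langle\mathbf 1_S(a_t-a_s)b_j\rangle .$$
The last two terms are bounded by (10). This remains true with the campaigns exchanged, since the last term is then at most $\langle\mathbf 1_S,b_t\rangle$.

We also have the identity
$$\Delta p_t-\Delta p_s=\langle Y_{t+1}^+-Y_{s+1}^+\rangle-(p_t-p_s)+g_{t+1}-g_{s+1}.$$
Lemma 5.3 now gives (a).

For (b), use only the upper bound in (11), and drop the term $-\langle\mathbf 1_S,a_t-a_s\rangle\le0$. The errors involve only $p_t$ and $q_s$, so they are $o(\delta^2)$. By (6) and Lemma 5.3(a), $g_{t+1}\le\lambda p_t+o(\delta^2)$. By Lemma 5.3(c), $g_{s+1}=\lambda p_s+o(\delta^2)$. □

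The term $\langle\mathbf 1_S,a_t\rangle$ is influence wasted on nodes that are already seeds. It is the only main term that depends on where $S_P$ lies. We show next that it settles almost at once, so a choice of seeds can only lower the effective budget.

**Lemma 5.5.** *There is a step $s_0$ with $p_{s_0}+q_{s_0}=O(\varepsilon/\sqrt\delta)$ such that:*

*(a) $\langle\mathbf 1_S,a_t-a_s\rangle$ and $\langle\mathbf 1_S,b_t-b_s\rangle$ are $\mathcal E_t$ whenever $s_0\le s\le t$.*

*(b) $\Delta q_{s_0}=\varepsilon+o(\varepsilon)$ and $\Delta p_{s_0}\le\nu(S_P)+o(\varepsilon)$. The latter is an equality if $S_P$ is scattered.*

*Proof.* Let $k=\lfloor\delta^{-1/2}\rfloor$. Since $\lambda k\to0$, Lemma 5.2(a) gives $p_k+q_k=O(k\varepsilon)$. Lemma 5.2(c) then gives $\|a_k\|_2^2=O(\varepsilon)$. The increments of $a$ are nonnegative, so $\sum_{0\le s<k}\|a_{s+1}-a_s\|_2^2\le\|a_k\|_2^2$. Choose $s_0<k$ with
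$$\|a_{s_0+1}-a_{s_0}\|_2^2=O(\varepsilon/k)=o(\varepsilon).$$
Note that $\mathcal E_{s_0}=o(\varepsilon)$.

(a) Put $f=a_t-a_{s_0}$. By (5),
$$H_{t+1}^+-H_{s_0+1}^+\le Z^+(a_t)-Z^+(WX_{s_0}^+)+AR_{t+1}^+ .$$
Applying $W$ and using $a_t\le a_{t+1}$ gives $f\le Wf+e+e'$, where
$$e=a_{s_0+1}-a_{s_0}+W(AR_{t+1}^+),\qquad\|e'\|_1\le F_{s_0}^++2\eta=o(\varepsilon).$$
Here $\langle e\rangle=O(\varepsilon+\lambda p_t)$. By (8) and (9), $\operatorname{sd}(f)=o(\sqrt\varepsilon)+O(\psi(p_t))$. The estimates preceding (10) now give $\langle\mathbf 1_S,f\rangle=\mathcal E_t$ and $\langle\mathbf 1_S,b_t\rangle=\mathcal E_t$. Monotonicity in time proves (a).

(b) Apply Lemma 5.4(a) to the steps $-1$ and $s_0$. Since $\Delta p_{-1}=\nu(S_P)$ and $p_{s_0}(\lambda+q_{s_0})=o(\varepsilon)$,
$$\Delta p_{s_0}=\nu(S_P)-\langle\mathbf 1_S,a_{s_0}\rangle+o(\varepsilon).$$
For scattered seeds, the middle term is $o(\varepsilon)$ by Lemma 5.2(c). The same argument applies to $S_N$. □

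### 5.5 Convergence to the Limit Model

Pass to a subsequence on which $\Delta p_{s_0}/\varepsilon\to r'$. Then $0\le r'\le r$, and $r'=r$ if $S_P$ is scattered and has cost $(1-o(1))B$. In the next two lemmas, $(P,Q)$ is the solution of (1) with parameters $(r',\mu)$.

**Lemma 5.6.** *Along a further subsequence, there are shifts $t_*$ such that for every $\tau>\tau_0$ and $t=\lfloor t_*+\tau/\delta\rfloor$, we eventually have $t\ge s_0$, and*
$$\Big(\frac{p_t}{\delta},\frac{q_t}{\delta},\frac{\Delta p_t}{\delta^2},\frac{\Delta q_t}{\delta^2}\Big)\to\big(P(\tau),Q(\tau),P'(\tau),Q'(\tau)\big).$$

*Proof.* Consider a window of $O(1/\delta)$ steps that starts no earlier than $s_0$, with $p+q=O(\delta)$ at its start. By Lemma 5.2(a), $p+q$ stays $O(\delta)$ and its increments are $O(\delta^2)$. Lemmas 5.4(a) and 5.5(a) then give, within the window,
$$\Delta p_t-\Delta p_s=(p_t-p_s)(\lambda-\tilde q)+o(\delta^2),\qquad \tilde q\in[q_s,q_t],$$
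and likewise for $q$.

So the four rescaled sequences are bounded and uniformly Lipschitz, up to an error $o(1)$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly. The limits of the increments are the derivatives of the limits, and the display shows that these limits satisfy (2). It remains to identify them.

*Case $\mu<\infty$.* Let step $s_0$ correspond to $\tau_0$. The limiting initial values are $(0,0,r'\alpha,\alpha)$. Since $e^{\beta\tau_0}=\alpha$, integrating (2) gives (1).

*Case $\mu=\infty$.* Here $\delta=\lambda$ and $\varepsilon=o(\lambda^2)$, and we must follow a long initial period of growth. Put
$$\bar p_t=p_t+r'\varepsilon/\lambda,\qquad \bar q_t=q_t+\varepsilon/\lambda,\qquad m_t=\bar p_t+\bar q_t\ge\varepsilon/\lambda .$$
Then $m_{s_0}=o(\lambda)$ and $\bar p_{s_0}/m_{s_0}\to r'/(1+r')$. While $m_t\le\lambda$, Lemma 5.4(a) with $s=s_0$ and Lemma 5.5 give
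$$\bar p_{t+1}=(1+\lambda)\bar p_t+O(m_t^2+\lambda^{3/2}m_t)+o(\varepsilon),\tag{12}$$
and likewise for $\bar q$.

For a small constant $c_0>0$, it follows that $m_{t+1}/m_t\in[1+\lambda/2,\,1+2\lambda]$ while $m_t\le c_0\lambda$. Let $t_1$ be the first step after $s_0$ with $m_t>c_0\lambda$. Then $\lambda(t_1-s_0)$ tends to infinity and is $O(\ln(1/\varepsilon))$.

By (12), each step before $t_1$ changes $\bar p_t/m_t$ by $O(m_t+\lambda^{3/2})+o(\varepsilon/m_t)$. The terms $m_t$ and $\varepsilon/m_t$ are summed as geometric series. The terms $\lambda^{3/2}$ add up to $O(\sqrt\lambda\ln(1/\varepsilon))=o(1)$, by (A4). Thus
$$\frac{\bar p_t}{m_t}=\frac{r'}{1+r'}+O\Big(\frac{m_t}{\lambda}\Big)+o(1)\qquad(s_0\le t\le t_1).$$

Center time at $t_1$, and let $(\tilde P,\tilde Q)$ be a subsequential limit on $\mathbb R$. For $\tau\le0$, the sum $\tilde m=\tilde P+\tilde Q$ satisfies $c_0e^{2\tau}\le\tilde m\le c_0e^{\tau/2}$, and
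$$\tilde P'=\tilde P+O(\tilde m^2),\qquad\tilde Q'=\tilde Q+O(\tilde m^2),\qquad\frac{\tilde P}{\tilde m}=\frac{r'}{1+r'}+O(\tilde m).$$
So $\tilde Q'>0$ near $-\infty$, and $\tilde P'/\tilde Q'\to r'$ there. Integrating (2) gives (1) with both right sides multiplied by the same positive constant. A shift of time removes this constant. □

### 5.6 The Final Spread

Lemma 5.6 covers only bounded rescaled times, when both campaigns are still small. We now follow the process to its end, using the fact that $\Delta p_t$ is never negative and is eventually zero.

**Lemma 5.7.** *Along the subsequence of Lemma 5.6:*

*(a) If $Q_\infty>\beta$, then $p_\infty/\delta\to P_\infty<\infty$. If $P_\infty>\beta$, then $q_\infty/\delta\to Q_\infty<\infty$.*

*(b) If $Q_\infty\le\beta$, then $p_\infty/\delta\to\infty$ and $p_\infty\to1-Q_\infty/\beta$.*

*Proof.* Monotonicity in time and Lemma 5.6 give $\liminf p_\infty/\delta\ge P_\infty$, and likewise for $q$.

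(a) Fix $\tau$ with $Q(\tau)>\beta$, and let $s$ be the corresponding step. Put $P_\tau^*=P(\tau)+P'(\tau)/(Q(\tau)-\beta)$, and take $K>1+\max\{P_\tau^*,Q(\tau)\}$.

If $t\ge s$ and $p_t\le K\delta$, then Lemma 5.4(b) and $\Delta p_t\ge0$ give $p_t\le(P_\tau^*+o(1))\delta$. Since $\Delta p_t=O(\delta^2)$, we also have $p_{t+1}\le K\delta$. By induction the bound holds for all $t\ge s$. By Lemma 4.1(c), $P_\tau^*\to P_\infty<\infty$ as $\tau\to\infty$. The second claim is symmetric.

(b) By Lemma 4.1(d), $\beta>0$, $P'>0$ and $P_\infty=\infty$. Hence $p_\infty/\delta\to\infty$, and $q_\infty/\delta\to Q_\infty$ by (a).

Put $p^*=1-Q_\infty/\beta<1$. Fix $\zeta>0$ with $p^*+2\zeta<1$. Choose $\tau$ with $Q(\tau)>Q_\infty-\beta\zeta/2$, and let $s$ be the corresponding step. For $t\ge s$ we have $\mathcal E_t=o(\delta^2)+o(\delta)(p_t-p_s)$. So, as long as $p_t\le p^*+2\zeta$, Lemmas 5.4(a) and 5.5(a) give
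$$\Delta p_t=\delta^2\big(P'(\tau)+o(1)\big)+\beta\delta\,(p_t-p_s)\big(p^*-p_t+\vartheta_t+o(1)\big),\qquad0\le\vartheta_t\le\zeta/2 .$$

If $p_t\le p^*-\zeta$, the right side is positive, so the process has not ended. If $p^*+\zeta\le p_t\le p^*+2\zeta$, it is negative, which is impossible. The sequence cannot jump over this interval, because $p_s\to0$ and all increments are $O(\delta)$. Thus $|p_\infty-p^*|\le\zeta$ eventually. □

*Proof of Theorem 3.2.* We first convert volumes to node counts. Let $\chi(v)=1/(n\nu(v))$, which is the average degree divided by $d(v)$. Then $N^+/n=\langle\chi X_\infty^+\rangle$ and $\langle\chi\rangle=1$. By (A1), $\chi$ is a bounded multiple of $d_{\min}/d(\cdot)$.

Lemmas 5.1(a) and 5.2 give $\langle\chi H_\infty^+\rangle=p_\infty+O(\ell_\infty^+)$. By Lemmas 4.1(d) and 5.7(a), $\min\{p_\infty,q_\infty\}=O(\delta)$. So $F_\infty^\pm=o(\delta)$ by Lemma 5.3(b). Therefore
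$$N^+/n=(1+o(1))\,p_\infty+o(\delta),\qquad N^-/n=(1+o(1))\,q_\infty+o(\delta).$$

Let $S_P$ be scattered and of cost $(1-o(1))B$. Then $r'=r$ for every sequence of good outcomes and every subsequence. Since $Q_\infty>\beta$ exactly when $r<r_c(\mu)$, Lemma 5.7 gives the stated limits for $N^+$, uniformly on the good event. For $r\ge1$ we have $P_\infty>\beta$, which gives the limit for $N^-$. The good event fails with probability $O(\varepsilon^{3/4})=o(\delta)$, so the limits also hold for $I(S_P)$.

Random seeding produces such sets. Select each node outside $S_N$ independently with probability $(1-\varepsilon)B/c(V\setminus S_N)=O(\varepsilon)$. By (A2), each node costs $O(B/(\varepsilon D^2))$. Chebyshev's inequality puts the total cost in $[(1-2\varepsilon)B,B]$ with probability $1-o(1)$. Also $\mathbb E\|W\mathbf 1_{S_P}\|_2^2=O(\varepsilon^2+\varepsilon/D)$, so this squared norm is at most $\varepsilon^{3/2}$ with probability $1-o(1)$. This gives the lower bounds on $\mathrm{OPT}$.

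For the upper bounds, apply the analysis to optimal sets $S_P$. Every subsequential limit is that of some $r'\le r$. By Lemma 4.1(b), lowering the ratio cannot increase $P_\infty$ or decrease $Q_\infty$. Hence no such limit exceeds the one for $r$. □

## 6 Limits of the Sandwich Approximation

The Sandwich framework [7] chooses nonnegative submodular functions $L\le I\le U$ on the subsets of $V\setminus S_N$. Let $S_L^*$ maximize $L$ over feasible sets. Let $S_U$ be a feasible set that maximizes $U$ up to a constant factor. The guarantee used in [1, Theorem 5.1] is a constant times
$$\max\Big\{\frac{I(S_U)}{U(S_U)},\ \frac{L(S_L^*)}{\mathrm{OPT}}\Big\}.\tag{13}$$

**Theorem 6.1.** *Assume (A1)–(A4) with $\mu>0$. For every choice of $L$ and $U$, efficiently computable or not:*

1. *If $r<r_c(\mu)$, the first ratio in (13) is $O(\delta)$.*
2. *If $r>r_c(\mu)$, the second ratio is $O(\delta)$.*
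3. *If $r=r_c(\mu)$, both ratios tend to zero.*

*Proof.* Nonnegative submodular functions are subadditive. Each node costs $o(c(S_N))$. So any set of cost $O(c(S_N))$ splits into $O(1)$ parts, each of cost at most $\min\{B,c(S_N)\}$.

Split $S_L^*$ in this way. Since $1<r_c(\mu)$, Theorem 3.2 with budget $c(S_N)$ shows that each part has spread $O(\delta n)$. Hence $L(S_L^*)=O(\delta n)$.

By Theorem 3.2 with ratio $r_c(\mu)+1$, some set of cost $O(c(S_N))$ has $U\ge I=\Omega(n)$. One of its parts is then a feasible set with $U=\Omega(n)$. Hence $U(S_U)=\Omega(n)$.

The two ratios are therefore $O(\mathrm{OPT}/n)$ and $O(\delta n/\mathrm{OPT})$. Theorem 3.2 gives all three claims. □

This theorem concerns the guarantee (13). It does not say that the seed sets returned by a Sandwich algorithm are poor.

## 7 Conclusion

We determined the budget needed to win a constant fraction of the network in the GCLT model, under assumptions (A1)–(A4). Without consensus, no constant multiple of the competitor's budget suffices. Acceptance probabilities of order $\sqrt\varepsilon$ make a finite multiple sufficient. For larger but still weak consensus, the required multiple is a universal constant between $4/3$ and $3/2$. Away from the critical ratio, the size of the budget fixes the optimum to first order, and random seeds attain it.

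The results have limitations. First, they are asymptotic, and we have not optimized the exponent in (A2). Second, they do not cover small groups or acceptance probabilities bounded away from zero. The experiments of [1] have both features, so the Sandwich ratios measured there do not conflict with Theorem 6.1. Third, a competitor with clustered seeds may be open to targeted blocking, which (A3) excludes. Finally, we do not know a closed form for $r_c(\infty)$, or the exact order of $\mathrm{OPT}$ at the critical ratio.

## Appendix

### A Proof of Lemma 5.1

**Part (a).** We use Maurer's vector contraction inequality [14]. If the maps $\Psi_v:\mathbb R^3\to\mathbb R$ are $L_0$-Lipschitz and $\mathcal Y$ is a bounded set of families $(y_v)_{v\in V}$ of vectors in $\mathbb R^3$, then
$$\mathbb E\sup_{y\in\mathcal Y}\sum_v\sigma_v\Psi_v(y_v)\le\sqrt2\,L_0\;\mathbb E\sup_{y\in\mathcal Y}\sum_{v,i}\sigma_{v,i}\,y_{v,i}.$$
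Here all the $\sigma$'s are independent uniform signs. Applying it to the maps $y\mapsto\nu(v)\Psi_v(y/\nu(v))$ gives the same inequality with weights $\nu(v)$ on both sides.

Fix $T$ and $\xi$, and let $\Xi=\xi Z^+(Wf)Z^-(Wg)-(\mathbb E\xi)(Wf)(Wg)$. Since $T$ is self-adjoint,
$$\|T\Xi\|_1=\sup_\varphi\langle T\varphi,\Xi\rangle+\sup_\varphi\langle T\varphi,-\Xi\rangle,$$
where $\varphi$ ranges over $[0,1]^V$. Note that $T\varphi\ge0$.

In the first supremum, bound each function $y\mapsto\mathbf 1\{\theta\le y\}$ from above by a linear ramp of width $\omega=D^{-1/4}$. In the second, bound it from below in the same way. Each ramp has mean within $\omega$ of $y$. So each term is at most $2\omega$ plus a centered sum of the form
$$\pm\sum_v\nu(v)\,(\Psi_v-\mathbb E\Psi_v)\big(T\varphi(v),Wf(v),Wg(v)\big).$$
The $\Psi_v$ are independent random $O(1/\omega)$-Lipschitz maps on $[0,1]^3$, which we extend to $\mathbb R^3$ by clipping the arguments.

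By symmetrization and the contraction inequality, the expected supremum of this sum over $\varphi,f,g$ is at most
$$O(1/\omega)\,\big(\mathbb E\|T\sigma\|_1+2\,\mathbb E\|W\sigma\|_1\big).$$
By (A2), each row of $W$ and of $\Pi$ is a probability vector with entries at most $1/D$. Both expectations are therefore at most $D^{-1/2}$. Thus $\mathbb E\sup_{f,g}\|T\Xi\|_1=O(D^{-1/4})=O(\varepsilon^2)$. By Markov's inequality, (a) fails with probability $O(\varepsilon^{3/4})$.

**Part (b).** Let $\mathcal F_t$ be generated by all node thresholds, acceptance indicators and tie coins, together with the identities and values of the group thresholds reached by step $t$. Then $x_t^\pm$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the unreached group thresholds are independent, and $\rho^\pm(C)$ is uniform on $(x_{t-1}^\pm(C),1]$.

Fix $J$ and one group threshold. If $\rho\le\hat x_{t-1}$, or if $\hat x_{t-1}=1-1/J$, then $M_t=M_{t-1}$. Otherwise the threshold is unreached, and it exceeds $\hat x_t$ with conditional probability $(1-\hat x_t)/(1-\hat x_{t-1})$. In all cases $M_t$ is $\mathcal F_{t+1}$-measurable and $\mathbb E[M_t\mid\mathcal F_t]=M_{t-1}$, with $M_{-1}=0$.

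By conditional independence, every product of such processes for distinct thresholds is also a martingale of mean zero. So each average in (b) is a martingale whose terms from different groups are orthogonal. Since $|M_t^\pm|\le J$, its second moment is $O(J^4\sum_C\nu(C)^2)=O(J^4/D)$. Doob's maximal inequality and a union bound over $J\le\varepsilon^{-1/2}$ show that (b) fails with probability $O(\varepsilon^{-5/2}/(D\eta^2))=O(\varepsilon^3)$. □
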